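# Limits of Convexity-Preserving Relaxation Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expansive simplex relaxation of Lin and Fukushima turns a monotone linear complementarity problem into convex constraints. We determine what this property costs in terms of stationarity. We consider all schemes that replace the complementarity set by larger closed sets, which converge to it and do not depend on the problem data, and that preserve convexity for symmetric positive definite problems. With at least three complementarity pairs, such a scheme guarantees M-stationary limits under the MPEC Mangasarian–Fromovitz constraint qualification if and only if it eventually relaxes nothing on each bounded set. Every other such scheme fails even for local minimizers of a problem with linear data. The number three is sharp: for two pairs, we construct a genuine relaxation that preserves convexity and has M-stationary limits. We prove also that, with at least two pairs, a scheme in this class cannot guarantee even C-stationarity if it is invariant under positive scaling of the complementarity function and relaxes the constraints near a specified nondegenerate point. In particular, the nonvanishing assumption in the C-stationarity theorem of Lin and Fukushima cannot be removed.

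**Key Words.** Mathematical programs with equilibrium constraints, relaxation methods, monotone complementarity problems, directional convexity, C-stationarity, M-stationarity.

## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), some of the variables must solve a complementarity problem or a variational inequality whose data depend on the others (Refs. 1–2). We deal with the problem

$$\min\ f(x,y),\quad \text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,\quad (y,F(x,y))\in\mathcal C, \tag{1}$$

where all functions are twice continuously differentiable and

$$\mathcal C=\{(y,w)\in R^m\times R^m:\ y\ge0,\ w\ge0,\ y^Tw=0\}.$$

The usual description of $\mathcal C$ violates the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere. A relaxation method therefore solves a sequence of problems

$$\min\ f(x,y),\quad \text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,\quad (y,F(x,y))\in\mathcal R_k, \tag{2}$$

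in which the sets $\mathcal R_k$ approach $\mathcal C$.

Under suitable constraint qualifications, the method of Scholtes (Ref. 3) has C-stationary limits. The stronger conclusion of M-stationarity was obtained by Kadrani, Dussault, and Benchakroun (Ref. 4), by Kanzow and Schwartz (Ref. 5), and for the butterfly and disjunctive relaxations (Refs. 6–7); see Ref. 8 for a comparison of the earlier methods. The negative results known to us concern particular methods. Kanzow and Schwartz (Ref. 9) showed that several methods lose their guarantees when (2) is solved inexactly. Lämmel and Shikhman (Ref. 10) showed that C-stationary points satisfying generic nondegeneracy conditions are limits of the Scholtes method. Recently, Bai, Zeng, and Zhang (Ref. 11) gave an example in which a regularized gap function method has a limit that is C-stationary but not M-stationary.

Our starting point is the method of Lin and Fukushima (Ref. 12). It tests the variational inequality at the vertices of an expanding simplex and uses the sets

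$$\mathcal S_k=\{(y,w):\ y\ge0,\ ((1/k)e+ke_i-y)^Tw\ge0,\ i=0,1,\dots,m\}. \tag{3}$$

Here, $e$ is the vector of ones, $e_1,\dots,e_m$ are the unit vectors, and $e_0=0$. Under a linear independence condition, its limits are weakly stationary, and they are C-stationary if $F\ne0$ at the limit (Ref. 12, Theorem 3.3(a)). Two features of (3) are important here.

- Its only nonlinear term is $y^Tw$. Hence, the relaxed constraints are convex in $y$ whenever $F(x,\cdot)$ is affine and monotone.
- The constraints do not change when $F$ is multiplied by a positive number.

In this paper, we ask whether some other choice of sets can keep these features and give a better guarantee. We allow arbitrary closed sets $\mathcal R_k\supseteq\mathcal C$ that converge to $\mathcal C$, do not depend on the problem data, and preserve convexity in the sense of Definition 2.1. No smoothness or constraint qualification is required of them. The results are as follows.

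(A) Let $m\ge3$. Unless $\mathcal R_k$ eventually coincides with $\mathcal C$ on each bounded set, there is a linear MPEC satisfying the MPEC–MFCQ for which local minimizers of (2) accumulate at a point that is not M-stationary. For stationary points of (2) and a smooth objective, the same happens under the linear independence condition of Ref. 12.

(B) Let $m\ge2$. If the sets are invariant under positive scaling of $w$ and differ from $\mathcal C$ arbitrarily near $(0,e)$, then such examples exist in which the limit is a zero of $F$ and is not even C-stationary.

(C) Both bounds on $m$ are sharp. In particular, for $m=2$, four linear inequalities together with $y^Tw\le0$ give a genuine relaxation that preserves convexity and has M-stationary limits under the MPEC–MFCQ.

The proof of (A) leads back to the simplex. In Section 5 of Ref. 12, the version of (3) without the shift $(1/k)e$ is rejected because it violates the MFCQ. We show that convexity and M-stationarity together force such unshifted inequalities, in both $y$ and $w$, and that these leave nothing to relax.

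Section 2 defines the class of schemes and gives its basic properties. Section 3 proves (A) and (B). Section 4 contains the examples for (C), and Section 5 discusses the assumptions.

## 2. Relaxation Schemes and Some Properties

For $z=(y,w)\in R^m\times R^m$, let $Q(z)=y^Tw$. We call $(y_i,w_i)$ the $i$th pair of $z$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. Note that

$$Q(z-z')=-y^Tw'-(y')^Tw\le0,\qquad \forall z,z'\in\mathcal C. \tag{4}$$

For $c=(\bar y,\bar w)\in\mathcal C$, let $\mathcal B(c)=\{i:\bar y_i=\bar w_i=0\}$, and define the closed cones

$$\begin{aligned}
\Lambda_W(c)&=\{(\mu,\lambda):\ \mu_i\bar y_i=\lambda_i\bar w_i=0,\ \forall i\},\\
\Lambda_C(c)&=\{(\mu,\lambda)\in\Lambda_W(c):\ \mu_i\lambda_i\ge0,\ \forall i\},\\
\Lambda_M(c)&=\{(\mu,\lambda)\in\Lambda_W(c):\ \mu_i\lambda_i=0\ \text{ or }\ \mu_i,\lambda_i>0,\ \forall i\}.
\end{aligned}$$

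Put $G(x,y)=y$. A feasible point of (1) with $(y,F)=c$ is weakly, C-, or M-stationary if

$$\nabla f+\nabla g\,\delta+\nabla h\,\gamma=\nabla G\,\mu+\nabla F\,\lambda,\qquad \delta\ge0,\quad \delta^Tg=0, \tag{5}$$

holds there with $(\mu,\lambda)$ in $\Lambda_W(c)$, $\Lambda_C(c)$, or $\Lambda_M(c)$, respectively.

The MPEC–MFCQ means that (5), with $\nabla f$ deleted and $(\mu,\lambda)\in\Lambda_W(c)$, has only the zero solution. It follows from the condition used in Ref. 12:

**(LI)** The gradients of all $F_i$, all $G_i$, all components of $h$, and the active components of $g$ are linearly independent.

A feasible point of (2) is called stationary if the tangent cone of the feasible set contains no descent direction for $f$. Local minimizers and KKT points are stationary, and stationary points are KKT points under any standard constraint qualification. A *limit* of such points always means a limit along some subsequence of $k$.

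For a closed set $\mathcal R$ and $z\in\mathcal R$, let $\Lambda(z,\mathcal R)$ be the set of vectors $q$ with $q^Td\ge0$ for all tangent directions $d$ at $z$. The limiting normal cone $N(z,\mathcal R)$ consists of the limits of vectors in $-\Lambda(z',\mathcal R)$ as $z'\to z$ in $\mathcal R$. We use three facts from Ref. 13 (Theorems 4.18, 8.15, and 6.14).

**(F1)** A sequence of closed sets containing the origin has a subsequence converging to a closed set $\mathcal X$. This means that each point of $\mathcal X$ is a limit of points chosen from these sets, and that each accumulation point of points so chosen lies in $\mathcal X$.

**(F2)** If $z$ is a local minimizer of a finite convex function $\phi$ on $\mathcal R$, then $-p\in N(z,\mathcal R)$ for some $p\in\partial\phi(z)$.

**(F3)** Let $\Phi$ be continuously differentiable, $D$ closed, and $\Phi(\zeta)\in D$. Then, either $\nabla\Phi(\zeta)v=0$ for some nonzero $v\in N(\Phi(\zeta),D)$, or $N(\zeta,\Phi^{-1}(D))\subseteq\nabla\Phi(\zeta)N(\Phi(\zeta),D)$.

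**Definition 2.1.** A *scheme* is a sequence of closed sets $\mathcal R_k\supseteq\mathcal C$ in $R^{2m}$ such that all accumulation points of sequences $z^k\in\mathcal R_k$ lie in $\mathcal C$. A scheme is called

(i) *trivial* if, for each bounded set $U$, we have $\mathcal R_k\cap U=\mathcal C\cap U$ for all large $k$;

(ii) *convexity preserving* if $\{y:(y,My+v)\in\mathcal R_k\}$ is convex for all $k$, all $v\in R^m$, and all symmetric positive definite matrices $M$;

(iii) *homogeneous* if $(y,w)\in\mathcal R_k$ implies $(y,sw)\in\mathcal R_k$ for all $s>0$.

The sets (3) form a scheme. In fact, at an accumulation point, the inequality with $i=0$ gives $y^Tw\le0$, and the others, divided by $k$, give $w\ge0$. This scheme is nontrivial, convexity preserving, and homogeneous. More generally, a scheme preserves convexity if it is described by convex constraints and by inequalities $y^Tw\le\kappa(y,w)$ with $\kappa$ concave.

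Property (ii) is a case of directional convexity (see Ref. 14), as the next lemma shows.

**Lemma 2.1.** A scheme is convexity preserving if and only if each $\mathcal R=\mathcal R_k$ satisfies

$$z,z'\in\mathcal R,\quad Q(z-z')>0\quad\Longrightarrow\quad [z,z']\subseteq\mathcal R. \tag{6}$$

**Proof.** If $M$ is positive definite, distinct points of the graph of $y\mapsto My+v$ satisfy $Q(z-z')>0$. So, (6) is sufficient. Conversely, let $z-z'=(a,b)$ with $a^Tb>0$. The BFGS matrix

$$M=I-aa^T/(a^Ta)+bb^T/(a^Tb)$$

is symmetric positive definite and satisfies $Ma=b$. Hence, $z$ and $z'$ lie on one such graph, and (6) follows. □

We define the *width* of a scheme at $c\in\mathcal C$ by

$$\omega_k(c)=\max\{\|u\|:\ \|u\|\le1,\ c+(u,u)\in\mathcal R_k\}.$$

By (4), $c+(u,u)\in\mathcal C$ only for $u=0$. Therefore, $\omega_k(c)\to0$.

**Lemma 2.2.** If a scheme is convexity preserving and $\omega_k(c)=0$, then $Q(z-c)\le0$ for all $z\in\mathcal R_k$.

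**Proof.** We use the Minty parametrization (Ref. 15). For $x\in R^m$, the point $\pi(x)=(x_+,(-x)_+)$ is the only point of $\mathcal C$ with $y-w=x$. Let $c=\pi(\bar x)$.

Suppose that $z\in\mathcal R_k$ and that $z-c=(a,b)$ satisfies $a^Tb>0$. For small $s>0$, the point $c_s=\pi(\bar x-s(a-b))$ satisfies $Q(z-c_s)>0$. So, by (6),

$$z_s=(c_s+sz)/(1+s)\in\mathcal R_k.$$

At $z_s$, we have $y-w=\bar x$. Hence, $z_s=c+(u_s,u_s)$, where $u_s\to0$ as $s\to0$. If $u_s=0$, then $c_s-c=-s(a,b)$, which contradicts (4). Thus, $\omega_k(c)>0$. □

**Lemma 2.3.** Let $\|z\|_1<A$. If $Q(z-c)\le0$ for the points

$$c=0,\qquad c=(Ae_i,0),\qquad c=(0,Ae_i),\qquad i=1,\dots,m, \tag{7}$$

then $z\in\mathcal C$.

**Proof.** The assumption says that $y^Tw\le0$, $y^Tw\le Aw_i$, and $y^Tw\le Ay_i$ for all $i$. Let $\nu$ be the largest of the numbers $0,-y_i,-w_i$. Since $y_iw_i\ge-\nu(|y_i|+|w_i|)$, we obtain

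$$-\nu\|z\|_1\le y^Tw\le-A\nu.$$

Hence, $\nu=0$, and so $z\ge0$ and $y^Tw=0$. □

Our examples are built from *test functions*, that is, functions $\phi(d)=\max_l p_l^Td$ on $R^{2m}$ with finitely many vectors $p_l$. Recall that $\partial\phi(d)\subseteq\partial\phi(0)=\mathrm{co}\{p_l\}$.

**Definition 2.2.** A scheme *passes the M-test at* $c\in\mathcal C$ if $\partial\phi(0)$ meets $\Lambda_M(c)$ for every test function $\phi$ such that $0$ is a limit of local minimizers of $\phi$ on $\mathcal R_k-c$. The *C-test* is defined in the same way with $\Lambda_C(c)$.

A scheme that passes the M-test at $c$ passes the C-test there.

**Lemma 2.4.** If a scheme fails the M-test at $c$, then the following statements hold.

(a) There is a problem (1) with affine $f,g,F$ and no $h$, satisfying the MPEC–MFCQ at every feasible point, for which a limit of local minimizers of (2) is not M-stationary.

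(b) There is a problem (1) with $f\in C^\infty$, linear $F$, and no $g,h$, satisfying (LI) at every feasible point, for which a limit of stationary points of (2) is not M-stationary.

In both cases, $(y,F)=c$ at the limit. The same statements hold with C in place of M.

**Proof.** In both problems, the upper-level variables are $x\in R^m$ and one scalar, and $F=y-x$. Then, $z=(y,F)$ is an invertible linear function of $(x,y)$. Let $\phi$ be a test function for which the test fails, with local minimizers $d^k\to0$.

(a) Consider the problem

$$\min\ \tau,\quad\text{s.t.}\quad p_l^T(z-c)\le\tau,\ \forall l,\quad z\in\mathcal C.$$

The points $(z,\tau)=(c+d^k,\phi(d^k))$ are local minimizers of the relaxed problems and tend to $(c,0)$. Here, the equation in (5) reads

$$\sum_l\delta_l=1,\qquad (\mu,\lambda)=\sum_l\delta_lp_l.$$

Hence, $(\mu,\lambda)\in\partial\phi(0)$, and the limit is not M-stationary. With $\nabla f$ deleted, we get $\sum_l\delta_l=0$, so that all multipliers vanish. This is the MPEC–MFCQ.

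(b) By (F2) and the definition of $N$, there are $z^k\in\mathcal R_k$ and $q^k\in\Lambda(z^k,\mathcal R_k)$ such that $z^k\to c$ and the distance from $q^k$ to $\partial\phi(0)$ tends to zero. Choose $p\in\partial\phi(0)$ and a subsequence with $\|q^{k_j}-p\|\le2^{-j^2}$. Let $\chi\in C^\infty(R)$ vanish outside $(3/4,5/4)$ and equal $1$ near $1$. Put

$$q(s)=p+\sum_{j\ge1}\chi(2^js)(q^{k_j}-p),\qquad f=q(s)^T(z-c).$$

Every termwise derivative of the series converges uniformly, and so $f\in C^\infty$. Near $s=2^{-j}$, we have $q(s)=q^{k_j}$. Therefore, $(z,s)=(z^{k_j},2^{-j})$ is stationary for (2) with $k=k_j$. At the limit $(c,0)$, equation (5) forces $(\mu,\lambda)=p\notin\Lambda_M(c)$.

The proof for C is identical. □

For the positive results, we use the following condition.

**(N)** If $z^k\in\mathcal R_k\setminus\mathcal C$, $q^k\in\Lambda(z^k,\mathcal R_k)$, and $(z^k,q^k)\to(c,\bar q)$ along a subsequence, then $\bar q\in\Lambda_M(c)$.

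**Lemma 2.5.** If a scheme satisfies (N), then every limit of stationary points of (2) at which the MPEC–MFCQ holds is M-stationary. If (N) holds with $\Lambda_C(c)$ in place of $\Lambda_M(c)$, then every such limit is C-stationary.

**Proof.** For $z\in\mathcal C$ near $c$, we have

$$\Lambda(z,\mathcal R_k)\subseteq\Lambda(z,\mathcal C)\subseteq\Lambda_M(z)\subseteq\Lambda_M(c).$$

So, the conclusion of (N) holds for all $z^k\in\mathcal R_k$. By a diagonal argument, it holds also when $-q^k\in N(z^k,\mathcal R_k)$.

Apply (F3) with $\Phi=(g,h,G,F)$ at the $k$th stationary point. Either alternative gives a unit vector $(\alpha_k,\delta^k,\gamma^k,\mu^k,\lambda^k)$, with $\alpha_k\ge0$ and $-(\mu^k,\lambda^k)\in N(z^k,\mathcal R_k)$, that satisfies (5) with $\alpha_k\nabla f$ in place of $\nabla f$. An accumulation point of these vectors has $(\mu,\lambda)\in\Lambda_M(c)$, and the MPEC–MFCQ gives $\alpha>0$. It remains to divide by $\alpha$. The proof for C is identical. □

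## 3. Limiting Behavior of Local Minimizers and Stationary Points

We first fix $c=(\bar y,\bar w)\in\mathcal C$ and write

$$\mathcal X_k=\mathcal R_k-c,\qquad \omega_k=\omega_k(c),\qquad \mathcal B=\mathcal B(c).$$

Points of $\mathcal X_k$ are denoted by $d=(a,b)$. Near the origin, $\mathcal C-c$ coincides with the cone

$$\mathcal T=\{(a,b):\ b_i=0\text{ if }\bar y_i>0,\ \ a_i=0\text{ if }\bar w_i>0,\ \ \min(a_i,b_i)=0\text{ if }i\in\mathcal B\}.$$

The next lemma shows that, under the C-test, the width controls the violation of complementarity around $c$.

**Lemma 3.1.** Suppose that a scheme passes the C-test at $c$. Let $i\in\mathcal B$ and $\epsilon>0$. Then, for all large $k$,

$$\min(a_i,b_i)\le\omega_k+\epsilon\|a-b\|_1,\qquad \forall (a,b)\in\mathcal X_k\text{ with }\|(a,b)\|\le1. \tag{8}$$

**Proof.** Let $d^k=(a^k,b^k)$ minimize the test function

$$\phi(d)=-\min(a_i,b_i)+\epsilon\|a-b\|_1$$

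on $\{d\in\mathcal X_k:\|d\|\le1\}$. Then, $\phi(d^k)\le\phi(0)=0$. Any accumulation point $d$ lies in $\mathcal C-c$, so that $\min(a_i,b_i)=0$. Hence, $\phi(d)\le0$ gives $a=b$, and (4) gives $d=0$. Thus, $d^k\to0$, and $d^k$ is a local minimizer of $\phi$ on $\mathcal X_k$ for large $k$.

Suppose that $a_l^k>b_l^k$ for some $l$ and infinitely many $k$. In $\phi$, replace $|a_l-b_l|$ by $a_l-b_l$ and, if $l=i$, replace also $\min(a_i,b_i)$ by $b_i$. The new test function agrees with $\phi$ near each of these points $d^k$, which therefore remain local minimizers. All its subgradients $(\mu,\lambda)$ satisfy $\mu_l=\epsilon$ and $\lambda_l\le-\epsilon$. This contradicts the C-test. The case $a_l^k<b_l^k$ is symmetric.

Consequently, $a^k=b^k$ for all large $k$. Then, $\phi(d^k)=-a_i^k\ge-\omega_k$, which is (8). □

We now magnify the sets around $c$ and use convexity.

**Lemma 3.2.** Suppose that a convexity-preserving scheme passes the C-test at $c$ and that $\mathcal B$ has at least two elements. Along a subsequence, let

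$$r_k>0,\qquad r_k\ge\omega_k,\qquad r_k\to0,\qquad \mathcal X_k/r_k\to\mathcal X.$$

Then, $\mathcal X$ contains $\mathcal T$ and satisfies (6). Moreover, each $d=(a,b)\in\mathcal X$ has the following properties:

(i) $\min(a_i,b_i)\le1$ for all $i\in\mathcal B$;

(ii) if $i\in\mathcal B$, $\max(|a_i|,|b_i|)\le\sigma$, and the $i$th pair of $t\in\mathcal T$ is zero, then $Q(d-t)\le3(\sigma+5)^2$;

(iii) $b_l=0$ if $\bar y_l>0$, $a_l=0$ if $\bar w_l>0$, and $a_l,b_l\ge0$ if $l\in\mathcal B$.

**Proof.** Each point of $\mathcal T$ lies in $\mathcal X_k/r_k$ for large $k$. Property (6) is invariant under translation and dilation, and it passes to the limit because its hypothesis is a strict inequality.

(i) Choose $d^k\in\mathcal X_k/r_k$ with $d^k\to d$. Apply (8) to $r_kd^k$ and divide by $r_k$. Then, let $k\to\infty$ and afterwards $\epsilon\to0$.

(ii) Put $\rho=\sigma+5$ and suppose that $Q(d-t)>3\rho^2$. The points

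$$t'=t+(\rho e_i,0),\qquad t''=t+(0,(\rho/2)e_i)$$

lie in $\mathcal T$. Since

$$Q(d-t')=Q(d-t)-\rho b_i>0,$$

we have $d'=(d+t')/2\in\mathcal X$. Since

$$4Q(d'-t'')=Q(d-t)+\rho b_i-\rho a_i-\rho^2>0,$$

we have $(d'+t'')/2\in\mathcal X$. The $i$th pair of this point is $((a_i+\rho)/4,(b_i+\rho)/4)$. Both entries are at least $5/4$, which contradicts (i).

(iii) Given $l$, choose $i\in\mathcal B\setminus\{l\}$. The point $t=(se_l,0)$ lies in $\mathcal T$ for all real $s$ if $\bar y_l>0$, and for all $s\ge0$ if $l\in\mathcal B$. By (ii), $Q(d-t)=Q(d)-sb_l$ is bounded above for these $s$. This gives the assertions on $b_l$. Those on $a_l$ follow with $t=(0,se_l)$. □

The next theorem is the main step. It shows that a positive width produces a spurious local minimizer.

**Theorem 3.1.** Suppose that a convexity-preserving scheme passes the M-test at $c$ and that $\mathcal B(c)$ has at least two elements. Then, for all large $k$,

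$$Q(z-c)\le0,\qquad\forall z\in\mathcal R_k. \tag{9}$$

**Proof.** By Lemma 2.2, it suffices to show that $\omega_k=0$ for all large $k$. Suppose otherwise. By (F1), we can pass to a subsequence to which Lemma 3.2 applies with $r_k=\omega_k>0$. Below, (i)–(iii) refer to that lemma.

By the definition of the width, $\mathcal X$ contains a point $(u,u)$ with $\|u\|=1$. By (iii), $u_j=1$ for some $j\in\mathcal B$. Consider the test function

$$\psi(d)=-\min(a_j,b_j)-(a_j+b_j)/600+\sum_{l\ne j}|a_l-b_l|.$$

Let $d^k$ minimize $\psi$ on $\{d\in\mathcal X_k/r_k:\|d\|\le299\}$. We may assume that $d^k\to d=(a,b)\in\mathcal X$. Since $(u,u)$ is a limit of feasible points of these problems,

$$\psi(d)\le\psi(u,u)<-1.$$

We claim that $\|d\|<299$. By (i), we have $a_j+b_j\le300$, and therefore

$$1\ge\min(a_j,b_j)\ge1/2+\sum_{l\ne j}|a_l-b_l|. \tag{10}$$

So, $|a_l-b_l|\le1/2$ for $l\ne j$. Together with (i) and (iii), this yields

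$$|a_l|\le3/2,\qquad |b_l|\le3/2,\qquad l\ne j.$$

Apply (ii) with some $i\in\mathcal B\setminus\{j\}$, $\sigma=3/2$, and $t=0$. All products $a_lb_l$ are nonnegative by (iii), and hence

$$a_jb_j\le Q(d)\le3(13/2)^2<127.$$

By (10), $\max(a_j,b_j)<254$. This proves the claim.

It follows that, for large $k$, the point $r_kd^k$ is a local minimizer of $\psi$ on $\mathcal X_k$. These points tend to $0$. However, every $(\mu,\lambda)\in\partial\psi(0)$ has $\mu_j\le-1/600$ and $\lambda_j\le-1/600$, and so it lies outside $\Lambda_M(c)$. This contradicts the M-test. □

We can now characterize the convexity-preserving schemes with M-stationary limits.

**Theorem 3.2.** Let $m\ge3$. For a convexity-preserving scheme, the following statements are equivalent.

(a) The scheme is trivial.

(b) For every problem (1), each limit of stationary points of (2) that satisfies the MPEC–MFCQ is M-stationary.

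(c) For every problem (1) with affine data, each limit of local minimizers of (2) that satisfies the MPEC–MFCQ is M-stationary.

(d) For every problem (1) with $C^\infty$ data, each limit of stationary points of (2) that satisfies (LI) is M-stationary.

**Proof.** A trivial scheme satisfies (N) vacuously, and so (a) implies (b) by Lemma 2.5. Clearly, (b) implies (c) and (d).

Suppose that (c) or (d) holds. By Lemma 2.4, the scheme passes the M-test at every point of $\mathcal C$. Fix $A>0$. At each of the $2m+1$ points (7), the set $\mathcal B(c)$ has at least $m-1\ge2$ elements. By Theorem 3.1, (9) holds at all these points when $k$ is large. By Lemma 2.3, every $z\in\mathcal R_k$ with $\|z\|_1<A$ then lies in $\mathcal C$. Since $A$ is arbitrary, (a) follows. □

Theorem 3.3(a) of Ref. 12 distinguishes between limits with $F\ne0$ and limits with $F=0$. To treat these cases separately, we introduce the following condition.

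**(R)** For infinitely many $k$, the point $(0,e)$ lies in the closure of $\mathcal R_k\setminus\mathcal C$.

The scheme (3) satisfies (R), because $(se,e)\in\mathcal S_k$ for $0<s\le1/k$. So does any scheme described by smooth inequalities that satisfy the MFCQ at $(0,e)$. In that case, $(0,e)$ is a limit of interior points of $\mathcal R_k$, while $\mathcal C$ has empty interior.

**Corollary 3.1.** Let $m\ge3$. A convexity-preserving scheme satisfying (R) fails the M-test at some point $(0,v)$ with $v\ne0$. Hence, it has examples as in Lemma 2.4 (a) and (b) whose limits satisfy $F\neq0$ and are not M-stationary.

**Proof.** Let $V=\{e_i,\,2me_i:\ i=1,\dots,m\}$, and suppose that the test is passed at $(0,v)$ for all $v\in V$. By Theorem 3.1, for large $k$, every $(y,w)\in\mathcal R_k$ satisfies

$$y^T(w-v)\le0,\qquad \forall v\in\mathrm{co}\,V=\{v\ge0:\ 1\le e^Tv\le2m\}.$$

If $w$ is an interior point of $\mathrm{co}\,V$, then the choice $v=w-sy$ with small $s>0$ gives $y=0$, so that $(y,w)\in\mathcal C$. Since $e$ is an interior point of $\mathrm{co}\,V$, this contradicts (R). □

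At the zeros of $F$, homogeneity causes a further loss.

**Theorem 3.3.** Let $m\ge2$. A homogeneous convexity-preserving scheme satisfying (R) fails the C-test at $c=0$. Hence, it has examples as in Lemma 2.4 (a) and (b) whose limits satisfy $F=0$ and are not C-stationary.

**Proof.** Suppose that the test is passed. Here, $\mathcal B=\{1,\dots,m\}$. Pass to a subsequence on which the inclusion in (R) holds and on which $\omega_k$ is either always zero or always positive. In each case, we choose $r_k$ and use (F1) to obtain a set $\mathcal X$ with properties (i)–(iii) of Lemma 3.2.

(I) Let $\omega_k=0$. By (R), there are points $(y^k,w^k)\in\mathcal R_k\setminus\mathcal C$ tending to $(0,e)$. For large $k$, we have $w^k>0$ and hence $y^k\ne0$. Take $r_k=\|y^k\|/2$. By homogeneity, $(y^k,2r_kw^k)\in\mathcal R_k$. Therefore, $\mathcal X$ contains a point $(a,2e)$ with $\|a\|=2$. By (iii), $a_j=2$ for some $j$. This contradicts (i).

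(II) Let $\omega_k>0$, and take $r_k=\omega_k$. Then, $\mathcal X$ contains a point $(u,u)$ with $u\ge0$ and $u_j=1$ for some $j$. Homogeneity passes to the limit, and so

$$d_s=(u,su)\in\mathcal X,\qquad \forall s>0.$$

Choose $i\ne j$. If $u_i=0$, then (ii) gives $s\le Q(d_s)\le75$ for all $s>0$, which is impossible. If $u_i>0$, let $t=((3/2)e_i,0)\in\mathcal T$. Since

$$Q(d_s-t)\ge s\,(1+u_i^2-(3/2)u_i)>0,$$

the point $(d_s+3t)/4$ lies in $\mathcal X$. Its $i$th pair is $(u_i/4+9/8,\ su_i/4)$. For large $s$, this contradicts (i). □

## 4. Examples with One and Two Pairs

We first show that Theorem 3.2 and Corollary 3.1 fail for $m=2$. By Theorem 3.1 with $c=0$, any example must eventually keep the inequality $y^Tw\le0$. We therefore relax only the sign constraints, by tilting them in cyclic order.

Write $z=(z_1,z_2,z_3,z_4)=(y_1,y_2,w_1,w_2)$, with indices taken modulo $4$. With $\theta_k=1/(k+1)$, let

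$$\mathcal P_k=\{z:\ z_1z_3+z_2z_4\le0,\ \ z_j+\theta_kz_{j-1}\ge0,\ j=1,\dots,4\}. \tag{11}$$

**Theorem 4.1.** For $m=2$, the sets (11) form a convexity-preserving scheme with the following properties.

(a) At each $c\in\mathcal C$ with $\mathcal B(c)=\emptyset$, the active constraints in (11) have linearly independent gradients for all large $k$. In particular, the scheme is nontrivial and satisfies (R).

(b) For every problem (1), each limit of stationary points of (2) that satisfies the MPEC–MFCQ is M-stationary.

**Proof.** The sets contain $\mathcal C$, and accumulation points satisfy $z\ge0$ and $Q(z)\le0$. Property (6) holds because $Q$ is convex on the segments concerned. We write $\theta=\theta_k$ and $\ell_j=z_j+\theta z_{j-1}$. Note that $\bar q\in\Lambda_M(c)$ if and only if, for all $j$,

$$\bar q_jc_j=0,\qquad\text{and}\qquad \bar q_j<0\ \Longrightarrow\ \bar q_{j+2}=0. \tag{12}$$

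The sets $\mathcal C$ and $\mathcal P_k$ and the conditions (12) are invariant under cyclic shifts of the indices.

(a) After a shift, $c_1,c_2>0$ and $c_3=c_4=0$. The active constraints are $\ell_4\ge0$ and $Q\le0$. Their gradients $(0,0,\theta,1)$ and $(0,0,c_1,c_2)$ are independent when $\theta<c_1/c_2$.

(b) By Lemma 2.5, it suffices to verify (N). Let $(z^k,q^k)\to(c,\bar q)$ be as in that condition. Since $\mathcal P_k$ is a cone, normalizing $z^k$ does not change $\Lambda(z^k,\mathcal P_k)$. Moreover, $\Lambda_M(c')\subseteq\Lambda_M(0)$ for all $c'\in\mathcal C$. Hence, we may assume that $c\ne0$ and, after a shift, that $c_1>0$. We omit the index $k$.

Since $z\in\mathcal P_k\setminus\mathcal C$, some $z_j$ is negative. For small $s>0$, the direction $e_{j+2}+se\in R^4$ increases all four linear functions and has a negative inner product with $\nabla Q(z)$. Thus, the MFCQ holds at $z$, and

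$$q_j=\beta_j+\theta\beta_{j+1}-\alpha z_{j+2},\qquad j=1,\dots,4, \tag{13}$$

with multipliers $\alpha,\beta_j\ge0$ satisfying $\alpha Q(z)=0$ and $\beta_j\ell_j=0$. In particular,

$$0\le\beta_j\le q_j+\alpha z_{j+2}.$$

(I) Suppose that $\alpha$ is bounded along a subsequence. Taking limits in (13) along a further subsequence, we get

$$\bar q_j=\bar\beta_j-\bar\alpha c_{j+2},\qquad \bar\beta_j\ge0,\qquad \bar\beta_jc_j=0.$$

So, $c_j>0$ implies $\bar q_j=0$. Also, $\bar q_j<0$ implies $c_{j+2}>0$ and hence $\bar q_{j+2}=0$. This is (12).

(II) Suppose that $\alpha\to\infty$. Then, each $\beta_j/\alpha$ is bounded, and (13) gives $\beta_3/\alpha\to c_1>0$. For large $k$, we therefore have $\ell_3=0$ and $Q(z)=0$, that is,

$$z_3=-\theta z_2,\qquad z_2(z_4-\theta z_1)=0.$$

If $z_2=0$, then $z_3=0$ and $z_4=\ell_4\ge0$, so that $z\in\mathcal C$. This is excluded, and hence $z_4=\theta z_1$. For large $k$, it follows that

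$$\ell_1=(1+\theta^2)z_1>0,\qquad \ell_4=\theta(z_1-\theta z_2)>0.$$

Thus, $\beta_1=\beta_4=0$, and (13) yields

$$q_4=-\alpha z_2,\qquad q_2=\beta_2+\theta q_3,\qquad q_1=\theta(\beta_2-q_4).$$

The first equation gives $c_2=0$, and so $c=(c_1,0,0,0)$. The second gives $\beta_2\to\bar q_2\ge0$, and the third then gives $\bar q_1=0$. Finally, if $\bar q_4<0$, then $z_2>0$ for large $k$. In this case, $\ell_2>0$ and $\beta_2=0$, so that $\bar q_2=0$. Again, (12) holds. □

The next example shows that Theorem 3.3 fails for $m=1$.

**Example 4.1.** Let $m=1$. In the region $y<k$, the set (3) is

$$\{(y,w):\ y\ge0,\ w\ge0,\ (y-1/k)w\le0\}. \tag{14}$$

Its points outside $\mathcal C$ satisfy $0<y\le1/k$ and $w>0$. At these points, every $(\mu,\lambda)\in\Lambda(z,\mathcal S_k)$ has $\lambda=0$, and any limit of such points has $\bar y=0$. Hence, (N) holds. So, for one pair, the scheme (3) has M-stationary limits under the MPEC–MFCQ.

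For the scheme (3) with two pairs, the failure in Theorem 3.3 can be seen with linear data under (LI).

**Example 4.2.** Let $x,y\in R^2$, let $g$ and $h$ be absent, and take

$$F(x,y)=x,\qquad f(x,y)=2x_1-2x_2-y_1-2y_2.$$

The points $x^k=(1/k,1/k)$, $y^k=(0,2/k)$ are feasible for (2) with $\mathcal R_k=\mathcal S_k$. The active constraints are $y_1\ge0$ and $((1/k)e-y)^Tx\ge0$. In the variables $(x,y)$, their gradients are $(0,0,1,0)$ and $(1/k)(1,-1,-1,-1)$. So, $(x^k,y^k)$ is a KKT point with multipliers $1$ and $2k$.

At the limit $(0,0)$, condition (LI) holds, and (5) forces $\lambda_1=2$ and $\mu_1=-1$. Hence, the limit is not C-stationary.

## 5. Concluding Remarks

For $m\ge3$, Corollary 3.1 and Theorem 3.3 show that the two conclusions of Ref. 12 recalled in Section 1 are the best possible on the scale of weak, C-, and M-stationarity among homogeneous convexity-preserving schemes satisfying (R). Within this class, it does not help to add vertices, to change the shift, or to replace the simplex by another convex set. Theorem 3.2 shows also that every nontrivial scheme with M-stationary limits must, for $m\ge3$, turn some positive definite lower-level problem into a nonconvex set.

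These results are consistent with Theorem 3.4 of Ref. 12, which obtains M-stationarity at limits with $F\neq0$ from (LI) together with a second-order condition. The problems in Lemma 2.4 (a) need not satisfy (LI), and the points in Lemma 2.4 (b) need not satisfy a second-order condition.

Neither structural assumption in Theorem 3.3 can be dropped. The product of $m$ copies of (14) is homogeneous and satisfies (R). It satisfies (N) pair by pair, and so it has M-stationary limits under the MPEC–MFCQ. On the other hand, the aggregated Scholtes relaxation (see Ref. 16)

$$\{(y,w):\ y\ge0,\ w\ge0,\ y^Tw\le1/k\}$$

preserves convexity and satisfies (R). Its constraints satisfy the MFCQ, and its KKT multipliers give $\mu_iy_i=\lambda_iw_i$ and $\mu_i\lambda_i\ge0$ for all $(\mu,\lambda)\in\Lambda(z,\mathcal R_k)$. By Lemma 2.5, it has C-stationary limits under the MPEC–MFCQ, also at zeros of $F$.

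The conclusions about local minimizers extend to relaxations with auxiliary variables that do not enter the objective, provided that the projections onto $(y,w)$ form a scheme with the stated properties. In fact, every lifting of a local minimizer is again a local minimizer. Our theorems do not cover penalty methods, sets that omit part of $\mathcal C$, or sets chosen according to the problem data.

## References

1. Luo, Z. Q., Pang, J. S., and Ralph, D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, United Kingdom, 1996.
2. Scheel, H., and Scholtes, S., *Mathematical Programs with Complementarity Constraints: Stationarity, Optimality, and Sensitivity*, Mathematics of Operations Research, Vol. 25, pp. 1–22, 2000.
3. Scholtes, S., *Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 11, pp. 918–936, 2001.
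4. Kadrani, A., Dussault, J. P., and Benchakroun, A., *A New Regularization Scheme for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 20, pp. 78–103, 2009.
5. Kanzow, C., and Schwartz, A., *A New Regularization Method for Mathematical Programs with Complementarity Constraints with Strong Convergence Properties*, SIAM Journal on Optimization, Vol. 23, pp. 770–798, 2013.
6. Dussault, J. P., Haddou, M., and Migot, T., *The New Butterfly Relaxation Method for Mathematical Programs with Complementarity Constraints*, Preprint, Optimization Online, 2018.
7. Lämmel, S., and Shikhman, V., *Solving Mathematical Programs with Complementarity Constraints by Disjunctive Regularizations*, arXiv:2605.29757, 2026.
8. Hoheisel, T., Kanzow, C., and Schwartz, A., *Theoretical and Numerical Comparison of Relaxation Methods for Mathematical Programs with Complementarity Constraints*, Mathematical Programming, Vol. 137, pp. 257–288, 2013.
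9. Kanzow, C., and Schwartz, A., *The Price of Inexactness: Convergence Properties of Relaxation Methods for Mathematical Programs with Complementarity Constraints Revisited*, Mathematics of Operations Research, Vol. 40, pp. 253–275, 2015.
10. Lämmel, S., and Shikhman, V., *On Stability of the Scholtes Regularization for Mathematical Programs with Complementarity Constraints*, arXiv:2501.07383, 2025.
11. Bai, X., Zeng, S., and Zhang, J., *Limiting Stationarity of Regularized Gap-Function Reformulations for Bilevel Optimization with Unbounded Multipliers*, arXiv:2607.17772, 2026.
12. Lin, G. H., and Fukushima, M., *New Relaxation Method for Mathematical Programs with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 118, pp. 81–116, 2003.
13. Rockafellar, R. T., and Wets, R. J. B., *Variational Analysis*, Springer Verlag, Berlin, Germany, 1998.
14. Matoušek, J., *On Directional Convexity*, Discrete and Computational Geometry, Vol. 25, pp. 389–403, 2001.
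15. Minty, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
16. Ralph, D., and Wright, S. J., *Some Properties of Regularization and Penalization Schemes for MPECs*, Optimization Methods and Software, Vol. 19, pp. 527–556, 2004.
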